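# Anytime Regret of Posterior Sampling for Motion Planning by Counting Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lazy motion planner saves collision checks by evaluating only edges on the paths it proposes. Posterior Sampling for Motion Planning (PSMP) proposes the shortest path in a world drawn from the current posterior. Hou et al. bounded its Bayesian regret by $O(\tau\sqrt{SAT\log(SAT)})$, using confidence sets designed for noisy rewards. Edge evaluations, however, are exact. We give a self-contained proof of a few lines that counts the episodes in which a new edge is evaluated. It holds for every prior, allows validation to stop at the first collision, and gives the stronger bound $\tau\min\{m,|E|\}\le\sqrt{\tau SAT}$ after $m$ episodes on a graph with edge set $E$.

## I. Introduction

We revisit the anytime guarantee for PSMP, due to Hou, Choudhury, Lee, Mandalika, and Srinivasa [1]. Consider a graph with $S$ vertices, at most $A$ edges available at each vertex, and at most $\tau$ edges on a path. Their main result [1, Theorem 2] states that after $T$ timesteps,

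$$
\mathbb E[\mathrm{Regret}]=O\!\left(\tau\sqrt{SAT\log(SAT)}\right). \tag{1}
$$

Their proof treats the graph as a Markov decision process (MDP) whose rewards must be estimated. It builds confidence sets around empirical rewards, cites a concentration lemma to bound the chance that these sets fail, separates rarely and frequently visited edges, and sums the confidence widths.

How much of this does motion planning need? One evaluation reveals the weight of an edge for good, so the planner can learn something in at most $|E|$ episodes. The remaining episodes are the obstacle. After drawing a pessimistic world, PSMP may propose a long path that it has already checked. It then incurs regret and learns nothing.

In such an episode, though, the true length of the proposal equals the optimal length in the sampled world. Over all draws, the sampled optimum has the same mean as the true optimum. This gives the idea of the proof:

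> In expectation, all regret can be charged to the episodes that evaluate a new edge.

This note contains three results.

- We prove (1) by this argument, improving it by a factor of $\sqrt{\tau\log(SAT)}$ and showing that regret stays bounded as $T\to\infty$. The proof uses no outside result (Section IV-A).
- We adapt the argument to emitted paths and to full path evaluation (Section IV-B).
- We show that the new bound is attained up to a constant factor (Section V).

## II. Related Work

### A. Lazy and Anytime Search

LazySP [2] repeatedly checks the path that would be shortest if all unevaluated edges were free. The FailFast rule [3] checks the edge most likely to collide first. PSMP [1] pairs this rule with posterior sampling, an approach later carried over to replanning during navigation [4]. We keep the model, algorithm, and regret of [1].

### B. Regret of Posterior Sampling

Posterior sampling is due to Thompson [5]. Russo and Van Roy [6] and Osband, Russo, and Van Roy [7] base their analyses on the fact that the sampled and true models have the same conditional distribution. In particular, the two optimal values cancel in expectation [7, Theorem 2]. This step is also used in [1], and we borrow it. Those analyses then turn to confidence bounds, which [1] and [7] take from [8]. Our proof dispenses with that entire stage.

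The information-theoretic method [9] also avoids confidence sets. In their place it needs a bound on an information ratio, and it assumes that the reward of the chosen action is observed. FailFast need not reveal the length of a rejected path. Recently, Goo and Hong [10] obtained minimax rates for stochastic MDPs with arbitrary priors, using confidence sets and variance estimates. Sellke and Valiant [11] showed that Thompson sampling makes at most twice the optimal expected number of mistakes. Their result assumes independent arms, which overlapping paths are not.

### C. Learning from Exact Observations

Counting the episodes that reach something unknown is a classical way to analyze optimistic algorithms such as R-max [12]. The closest precedent for our bound is the work of Wen and Van Roy [13] on deterministic systems. In each episode, their optimistic algorithm either acts optimally or makes one of a bounded number of discoveries, so its regret does not grow with $T$. That dichotomy fails for PSMP, but the cancellation from [6], [7] lets the count go through in expectation. Both ingredients are therefore known. Our contribution is to show that they suffice for (1).

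## III. Bayesian Planning with Exact Edge Evaluations

Let $G=(V,E)$ be a finite graph in which a goal $v_g$ can be reached from a start $v_s\ne v_g$. A *path* $\xi$ is a simple path from $v_s$ to $v_g$, identified with its set of edges. Every path has at most $\tau$ edges. In the MDP of [1], the states are the vertices and the actions are the edges available at a vertex, so $|E|\le SA$.

A *world* is a vector of edge weights, normalized as in [1] to lie in $[0,1]^E$. For a world $w$, write

$$
w(\xi)=\sum_{e\in\xi}w(e),\qquad L(w)=\min_\xi w(\xi).
$$

The true world $w$ is drawn from a known prior, which may correlate the edges arbitrarily. Evaluating $e$ reveals $w(e)$. Collision checking is the special case in which a free edge has a known length and a colliding edge has a large weight $C_{\max}$.

Let $E_k$ be the set of edges evaluated before episode $k$, and let the history $\psi_k$ list these edges and their weights. In episode $k$, PSMP does the following.

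1. It draws a world $w_k$ from the posterior distribution of $w$ given $\psi_k$.
2. It proposes a shortest path $\xi_k$ in $w_k$, breaking ties by any rule.
3. It passes $\xi_k$ to a *validator*, which evaluates one or more edges of $\xi_k\setminus E_k$ if that set is nonempty.

We allow any such validator. FailFast checks the unevaluated edges in decreasing order of collision probability, and stops when a check reports a collision or no edge remains.¹ *Full evaluation* checks all of them, which corresponds to executing the policy in the MDP.

As in [1], regret compares the best proposal so far with the true shortest path:

$$
\mathrm{Regret}(m)=\sum_{k=1}^m\Delta_k,\qquad \Delta_k=\min_{j\le k}w(\xi_j)-L(w).
$$

Each episode has horizon $\tau$, so $m$ episodes take $T=m\tau$ timesteps.

¹ The pseudocode in [1] can also be read as skipping a proposal that contains a previously found collision. The two readings coincide when shortest paths are almost surely collision-free, since PSMP then never makes such a proposal. Without that condition, (1) itself can fail under the skipping reading (Appendix B).

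## IV. Regret by Counting Edges

### A. The Regret Bound

We compare the true length of each proposal with its length in the sampled world. The two can differ only when the validator is about to evaluate a new edge.

**Theorem 1.** *For every prior, every validator, and every $m\ge1$, PSMP satisfies*

$$
\mathbb E[\mathrm{Regret}(m)]\;\le\;\tau\min\{m,|E|\}\;\le\;\sqrt{\tau SAT}. \tag{2}
$$

*Proof.* Given $\psi_k$, the worlds $w_k$ and $w$ have the same distribution. Hence $\mathbb E[L(w_k)]=\mathbb E[L(w)]$. Also $w_k=w$ on $E_k$ almost surely, because $\psi_k$ fixes those weights.

Let $I_k=1$ if $\xi_k$ has an edge outside $E_k$, and $I_k=0$ otherwise. If $I_k=0$, then $w(\xi_k)=w_k(\xi_k)=L(w_k)$. If $I_k=1$, we still have $w(\xi_k)\le\tau$. In both cases,

$$
w(\xi_k)\le L(w_k)+\tau I_k. \tag{3}
$$

Subtracting $L(w)$ and taking expectations gives

$$
\mathbb E[\Delta_k]\le\mathbb E[w(\xi_k)-L(w)]\le\tau\,\mathbb E[I_k].
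$$

Every episode with $I_k=1$ evaluates a new edge, so $\sum_{k=1}^m I_k\le\min\{m,|E|\}$. Summing over $k$ proves the first inequality in (2). The second follows from $\min\{m,|E|\}\le\sqrt{mSA}$ and $T=m\tau$. ∎

Since $\tau\ge1$ and $SAT\ge2$, Theorem 1 implies (1). This does not depend on padding episodes to length $\tau$. Without padding, $T$ timesteps contain at most $T$ episodes. As $\Delta_k\ge0$, the expected regret is then at most $\tau\min\{T,|E|\}\le\tau\sqrt{SAT}$, which again implies (1).

### B. Two Variants

Changing one side of (3) gives two further guarantees.

*Emitted paths.* A robot can use only paths that have been certified collision-free. Suppose shortest paths are almost surely collision-free. Let $c_k$ be the length of the best certified proposal after episode $k$, with $c_k=\tau$ if there is none. When $I_k=0$, the proposal is free in $w_k$ and fully evaluated, so it is certified. Thus (3) holds with $c_k$ on the left, and (2) also bounds $\mathbb E\sum_{k=1}^m(c_k-L(w))$.

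*Full evaluation.* Each unevaluated edge contributes at most $1$ to $w(\xi_k)-w_k(\xi_k)$. Thus (3) holds with $|\xi_k\setminus E_k|$ in place of $\tau I_k$. Under full evaluation, the sets $\xi_k\setminus E_k$ are disjoint and each has at most $\tau$ elements. Therefore

$$
\mathbb E[\mathrm{Regret}(m)]\le\min\{T,|E|\}\le\sqrt{SAT}. \tag{4}
$$

## V. A Matching Example

Charging a full $\tau$ for one new edge may look wasteful next to (4). For FailFast it cannot be avoided, because a proposal may contain many collisions while the validator finds only one.

**Theorem 2.** *For every $m\ge1$, there is a collision-checking problem with $\tau=48m$, $|E|=96m$, and $SA=O(m)$ on which PSMP with FailFast has*

$$
\mathbb E[\mathrm{Regret}(m)]\ge\tau m/32.
$$

*Proof.* We use a chain of independent two-way choices, of which FailFast resolves at most two per episode on average. Appendix A gives the calculation. ∎

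On these problems, all three quantities in (2) have order $m^2$, while $\sqrt{SAT}$ has order $m^{3/2}$. So the factor $\sqrt\tau$ in (2) cannot be removed. For FailFast, the shorthand $\tilde O(\sqrt{SAT})$ used for (1) in [1] must be read as suppressing the dependence on $\tau$.

## VI. Discussion and Future Work

The regret guarantee for PSMP rests on two facts: the sampled optimum is correct on average, and an edge can be new only once. In particular, lower bounds that grow like $\sqrt T$ for stochastic MDPs [8] do not carry over to a fixed graph with exact evaluations. Like (1), our bound assumes that samples come from the true posterior.

The proof also shows a limit of this kind of guarantee. The optimistic world of LazySP agrees with $w$ on evaluated edges and satisfies $L(w_k)\le L(w)$, so LazySP obeys (2) by the same argument. Explaining the empirical advantage of PSMP reported in [1] will therefore require bounds that improve when the prior is informative.

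## Appendix

Neither part of this appendix is used in the proof of Theorem 1.

### A. Proof of Theorem 2

Join $v_s$ to $v_g$ by a chain of $h=24m$ diamonds, each made of two parallel routes of two edges. Then $\tau=2h$, $|E|=4h$, $S=3h+1$, and $A\le4$. In each diamond, an independent fair coin selects one route and puts its first edge in collision. Colliding edges have weight $1$, and all others have weight $1/(4h)$. The unique collision-free path is shortest. A path with $b$ blocked routes is longer by at least $b/2$.

Call a diamond *resolved* once the first edge of either route has been evaluated. Given everything the planner has observed and sampled, the coins of unresolved diamonds remain independent and fair. PSMP takes the free route in every resolved diamond.

Let $R_j$ be the number of diamonds resolved before episode $j$. Let $B_j$ be the number of other diamonds in which $\xi_j$ takes the free route. Then $\xi_j$ has $h-R_j-B_j$ blocked routes. Since $R_j$ is nondecreasing,

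$$
\Delta_k\ge\tfrac12\Big(h-R_k-\max_{j\le k}B_j\Big).
$$

A check that resolves a diamond finds a collision with conditional probability $1/2$, and a collision ends the episode. An episode therefore resolves at most $\sum_{i\ge0}2^{-i}=2$ diamonds in expectation, so $\mathbb E[R_k]\le2k$.

Given the past and $\xi_j$, the variable $B_j$ is binomial with mean at most $h/2$ and variance at most $h/4$. Chebyshev's inequality gives $\Pr(B_j>3h/4)\le4/h$. Since $B_j\le h$, a union bound yields

$$
\mathbb E\Big[\max_{j\le k}B_j\Big]\le\frac{3h}{4}+\frac h4\cdot\frac{4k}{h}=\frac{3h}{4}+k.
$$

For $k\le m=h/24$, it follows that

$$
\mathbb E[\Delta_k]\ge\tfrac12\left(\frac h4-3k\right)\ge\frac h{16}=\frac{\tau}{32}.
$$

Summing over $k$ completes the proof. ∎

### B. Validators That Skip Known Collisions

Take the chain above with any number $h$ of diamonds, and prepend an edge that collides in every world. FailFast checks this edge first and stops. If proposals containing a known collision are skipped, no other edge is ever evaluated.

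Each proposal is then optimal with probability $2^{-h}$. For $k\le m=2^{h-1}$, the first $k$ proposals are all suboptimal with probability at least $1/2$, so $\mathbb E[\Delta_k]\ge1/4$. The expected regret is thus at least $2^{h-3}$. The right side of (1) is at most $2^{h/2}$ times a polynomial in $h$, so (1) fails for large $h$. The requirement that the validator evaluate a new edge therefore cannot simply be dropped, either from Theorem 1 or from (1).
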